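# Tight Bounds for Partial Fourier–Motzkin Elimination in Adjustable Robust Optimization with Two-Sided Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhen, den Hertog, and Sim approximate adjustable robust optimization problems by removing some adjustable variables through Fourier–Motzkin elimination and imposing linear decision rules on the rest. We determine the worst-case approximation ratio of this scheme, in its primal form, for two-stage problems with fixed recourse and two-sided capacity constraints. Let there be $N$ adjustable variables and $M\ge 2N$ such constraints. If the best $k<N$ variables are eliminated, the ratio is $\Theta(\sqrt{N-k})$. If a linear change of variables may precede the elimination, then for $1\le k\le N/2$ the ratio drops to
$$\Theta\Big(\sqrt{N\min\{1,\ \ln(eM/k)/k\}}\Big).$$
A random change of variables attains the upper bound for every compact uncertainty set, and the lower bound holds against every linear change of variables. In particular, when $M=2N$, eliminating half of the original variables can leave a ratio of order $\sqrt N$, whereas eliminating half of the new variables leaves a constant ratio. For one-sided constraints and symmetric uncertainty sets we prove a weaker guarantee, under a regularity condition.

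**Keywords:** Fourier–Motzkin elimination • adjustable robust optimization • linear decision rules • approximation ratio • Gelfand widths

## 1. Introduction

Robust optimization seeks decisions that remain feasible for all parameter values in an uncertainty set. In adjustable robust optimization (ARO), introduced by Ben-Tal et al. (2004), some decisions may wait until the parameters have been observed. These decisions are functions, and optimizing over them is hard in general. The usual remedy is to admit only affine functions, called linear decision rules (LDRs).

The price of this restriction is understood for several problem classes. Bertsimas and Goyal (2012) prove an approximation ratio of order $\sqrt m$ for a class of covering problems with $m$ constraints, and they show that the exponent cannot be improved. Ben-Tal et al. (2020) obtain better ratios for particular uncertainty sets by using piecewise affine rules.

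Zhen et al. (2018) propose a general way to improve on LDRs. They remove some adjustable variables by Fourier–Motzkin elimination (FME) and impose LDRs only on those that remain. Their Theorem 2 shows that the approximation never deteriorates as more variables are removed, and that it is exact once all are gone. FME has also been used to inscribe ellipsoids in projected polytopes (Zhen and den Hertog 2018) and to study Pareto optimal decision rules (Bertsimas et al. 2020). Khanna (2026) studies how redundancy removal and the elimination order affect the cost of FME. To our knowledge, no earlier work determines how much accuracy a given number of eliminations can guarantee.

In this paper, we answer this question for problems with two-sided capacity constraints. Our starting point is that LDRs are invariant under a linear change of the adjustable variables, whereas partial elimination is not. Eliminating $k$ variables makes the recourse fully adjustable along a $k$-dimensional coordinate subspace. Any other $k$-dimensional subspace can be used instead, with the same bound on the size of the reformulation. We call this eliminating $k$ *directions*.

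For problems with $N$ adjustable variables and $M\ge2N$ two-sided constraints, our contributions are the following.

1. We show that, for $1\le k\le N/2$, eliminating $k$ suitably distributed random directions gives the ratio $O\big(\sqrt{N\min\{1,\ln(eM/k)/k\}}\big)$. The bound does not depend on the shape or dimension of the uncertainty set.

2. We prove a matching lower bound, including the logarithm, against every choice of directions. In this range of $k$, it follows that up to $\ln M$ eliminations improve the worst case of LDRs by only a constant factor.

3. We show that the worst-case ratio is $\Theta(\sqrt{N-k})$ if only original variables may be eliminated. Hence no rule for ordering the variables can replace the change of variables.

We also extend the construction, with a weaker guarantee, to one-sided constraints with symmetric uncertainty sets and a bounded, strictly feasible nominal recourse set.

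Our tools come from convex geometry. For $k=0$, the upper bound is essentially the projection theorem of Kadec and Snobar (1971). The gain from random directions rests on the width estimates of Kashin (1977), Garnaev and Gluskin (1984), and Carl and Pajor (1988). Lower bounds on widths do not by themselves bound the approximation ratio, because the affine part of a rule is unrestricted and is chosen together with the directions. Handling this freedom is the main task of Section 4. A trade-off of similar shape, governed by the dimension of the uncertainty set instead of $N$, arises when that set is approximated by finitely many scenarios (Barvinok 2014).

Section 2 introduces the model, Section 3 proves the upper bounds, and Section 4 proves the lower bounds. Section 5 treats one-sided constraints, and Section 6 concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$, and a prime denotes transposition. Absolute values and inequalities of vectors are componentwise, and $\mathbf 1$ is the all-ones vector. The Euclidean norm is $\|\cdot\|$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_*$ is the sum of the singular values. For $S\subseteq[N]$, $\mathbb R^S$ is the corresponding coordinate subspace of $\mathbb R^N$. All constants in $O$, $\Omega$, and $\Theta$ are absolute.

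## 2. Two-Stage Robust Optimization via Elimination of Directions

We consider the problem
$$Z=\min_{x\in X}\big\{c'x \;\big|\; \exists\, y(\cdot):\ |By(z)-d(z)|\le Ax\quad\forall z\in\mathcal W\big\}.\tag{1}$$
Here $\mathcal W$ is a nonempty compact set, $d$ is affine, and $B\in\mathbb R^{M\times N}$ has rows $b_1',\dots,b_M'$. The set $X\subseteq\mathbb R^{N_1}$ is a convex cone on which the *capacities* $Ax$ are nonnegative. A row with zero capacity is an equation. We assume that the minimum is attained and that $Z>0$. Problem (1) is a special case of the model of Zhen et al. (2018), with two inequalities per row.

**Example 1 (Capacity Design).** The constraints $Hy(z)=z$ and $|y(z)|\le x$ have the form (1). If $H$ is the equilibrium matrix of a truss, they describe plastic design under uncertain loads. If $H$ is an incidence matrix, they describe the design of an undirected network under uncertain net demands. If the columns of $H$ are the effects of actuators, they describe sizing the actuators to cancel a disturbance. □

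Let $V\subseteq\mathbb R^N$ be a subspace. A *$V$-rule* is a decision rule
$$y(z)=\bar y(z)+v(z),\qquad \bar y\text{ affine},\quad v(z)\in V.$$
Let $Z(V)$ be the infimum in (1) over $V$-rules. Then $Z(\{0\})$ is the LDR value and $Z(\mathbb R^N)=Z$.

Eliminating the variables in $S$ and imposing LDRs on the others gives the value $Z(\mathbb R^S)$; see the proof of Theorem 2 in Zhen et al. (2018). To obtain $Z(V)$ for a general $V$, one writes $y$ in a basis that starts with a basis of $V$ and eliminates the first $\dim V$ coordinates. The following standard lemma describes the outcome. Define
$$E(V)=\{\omega\in\mathbb R^M\mid B'\omega\perp V\}.$$

**Lemma 1.** *Let $\dim V\le k$ and $w\ge0$, and let $\bar y$ be any decision rule. There is a rule $v$ with values in $V$ such that $|B(\bar y(z)+v(z))-d(z)|\le w$ on $\mathcal W$ if and only if*
$$|\omega'(B\bar y(z)-d(z))|\le|\omega|'w\qquad\forall z\in\mathcal W,\ \forall\omega\in E(V).\tag{2}$$
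*It suffices to impose (2) for at most $\sum_{j=1}^{k+1}\binom Mj$ vectors $\omega$, which depend only on $B$ and $V$.*

**Proof.** Fix $z$. By the separation theorem, the affine subspace $B\bar y(z)-d(z)+BV$ meets the box $[-w,w]$ exactly when (2) holds at $z$. Taking the feasible $v(z)$ of least norm gives a measurable rule.

Every $\omega\in E(V)$ is a sum of vectors of minimal support in $E(V)$ whose signs agree with those of $\omega$ (Rockafellar 1969). The right side of (2) is additive over such a sum, so these vectors suffice. Each is determined up to scale by its support. That support has at most $k+1$ elements, because $E(V)$ has codimension at most $k$. □

We study the worst-case ratios
$$\rho_{\rm var}(M,N,k)=\sup\ \min_{|S|\le k}\frac{Z(\mathbb R^S)}{Z},\qquad \rho_{\rm dir}(M,N,k)=\sup\ \inf_{\dim V\le k}\frac{Z(V)}{Z}.$$
Both suprema range over all instances of (1) with at most $M$ rows and at most $N$ adjustable variables. Thus $S$ and $V$ may be chosen with full knowledge of the instance.

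## 3. Elimination of Random Directions

### 3.1. The Approximation Guarantee

Fix a feasible $x$ and put $w=Ax$. We first simplify the constraints. The rows with $w_i=0$ are equations that are consistent on $\mathcal W$. Their solutions consist of one affine function of $z$ plus a fixed subspace, so we can substitute them out. We also discard directions of $y$ that affect no row. Neither step increases $M$ or $N$, and a $V$-rule for the reduced system gives a rule for the original system with a subspace of the same dimension. If at most $k$ variables remain, we eliminate them all and lose nothing.

We may therefore assume that $w>0$, that $B$ has full column rank, and that $k<N$.

We use the theorem of John (1948); see also Ball (1992). Suppose that the unit ball is the ellipsoid of maximum volume in the polytope $\{u\in\mathbb R^N\mid |a_i'u|\le1,\ i\in[M]\}$. Then $\|a_i\|\le1$ for all $i$, and there are weights $\mu_i\ge0$ with
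$$\sum_i\mu_ia_ia_i'=\mathrm{Id},\qquad\sum_i\mu_i=N.\tag{3}$$
The same holds for a polytope $\{u\mid 1+a_i'u\ge0,\ i\in[M]\}$, and in that case the weights can be chosen to satisfy $\sum_i\mu_ia_i=0$ as well.

**Algorithm 1 (Elimination of $k$ Random Directions)**

1. Compute a matrix $T$ that maps the unit ball onto the ellipsoid of maximum volume in $\{y\mid |By|\le w\}$. Put $a_i=T'b_i/w_i$, and let $\mu$ satisfy (3).
2. Draw $G\in\mathbb R^{k\times N}$ with independent normal entries of mean $0$ and variance $1/k$. Let $V$ be the column space of $TG'$.
3. Eliminate the directions in $V$, and use the affine part
$$\bar y(z)=T\sum_i\mu_ia_i\,d_i(z)/w_i.\qquad\square$$

The analysis uses an integer $s$ with
$$1\le s\le k\le M,\qquad 32\,s\ln(3eM/s)\le k.\tag{4}$$
The next lemma is a form of the theorem of Carl and Pajor (1988). We include a short proof by Maurey's sampling argument, in the manner of Oliveira (2016) and Lecué and Mendelson (2017).

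**Lemma 2.** *Let $\|a_i\|\le1$ for $i\in[M]$, and assume (4). With probability at least $3/4$, every $m\in\operatorname{conv}\{\pm a_i\}$ with $Gm=0$ satisfies $\|m\|\le2/\sqrt s$.*

**Proof.** Fix a vector $u$. By the chi-squared tail bounds, each of the events $\|Gu\|^2<\|u\|^2/2$ and $\|Gu\|^2>2\|u\|^2$ has probability at most $e^{-k/16}$.

The number of averages of $s$ vectors from $\{\pm a_i\}$, with repetitions allowed, is at most
$$\binom{2M+s-1}{s}\le(3eM/s)^s\le e^{k/32}.$$
Also $e^{k/32}\ge\max\{M,3e\}$. Hence, with probability at least $1-2e^{-k/32}\ge3/4$, we have $\|Ga_i\|^2\le2$ for all $i$ and $\|\hat m\|^2\le2\|G\hat m\|^2$ for every such average $\hat m$.

Assume that this event occurs. Write $m$ as the mean of a random vector $\xi$ with values in $\{\pm a_i\}$, and let $\hat m$ be the average of $s$ independent copies of $\xi$. Since $G\xi$ has mean zero,
$$\|m\|^2\le\mathbb E\|\hat m\|^2\le2\,\mathbb E\|G\hat m\|^2=\frac2s\,\mathbb E\|G\xi\|^2\le\frac4s.\qquad\square$$

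**Theorem 1.** *Let $x$ be feasible in (1).*

*(a) The point $(1+\sqrt N)x$ is feasible with an LDR.*

*(b) Assume (4), and run Algorithm 1 with $w=Ax$. With probability at least $3/4$, the point $(1+2\sqrt{N/s})\,x$ is feasible with a $V$-rule.*

**Proof.** For (a), put $V=\{0\}$ and $\eta=1$. For (b), assume the event of Lemma 2 and put $\eta=2/\sqrt s$. In both cases, let $\rho=1+\eta\sqrt N$, and let $\bar y$ be as in Algorithm 1.

Take $\omega\in E(V)$ and put
$$m=T'B'\omega=\sum_i\omega_iw_ia_i.$$
In case (b) we have $Gm=0$. Hence $\|m\|\le\eta\,|\omega|'w$ in both cases.

Define $\hat\omega_i=\omega_i-\mu_ia_i'm/w_i$. By (3), $T'B'\hat\omega=m-m=0$, so $B'\hat\omega=0$. By (3) and the Cauchy–Schwarz inequality,
$$|\hat\omega|'w\le|\omega|'w+\sum_i\mu_i|a_i'm|\le|\omega|'w+\sqrt N\,\|m\|\le\rho\,|\omega|'w.\tag{5}$$
The definition of $\bar y$ gives
$$\hat\omega'd(z)=\omega'\big(d(z)-B\bar y(z)\big).\tag{6}$$

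Because $B'\hat\omega=0$ and $x$ is feasible, $|\hat\omega'd(z)|\le|\hat\omega|'w$ on $\mathcal W$. Together with (5) and (6), this proves (2) with capacities $\rho w$. The claim follows from Lemma 1. □

Applying Theorem 1 to an optimal $x$ gives $Z(\{0\})\le(1+\sqrt N)Z$, as well as a subspace with $Z(V)\le(1+2\sqrt{N/s})Z$.

### 3.2. Finding the Directions Without an Optimal Solution

The subspace in Algorithm 1 depends on the data only through $B$ and the proportions of the capacities. If $N_1=1$, these proportions are known, so the elimination can be done in advance for all $d$ and $\mathcal W$. In general the optimal proportions are unknown. The next result shows that they can be searched for.

**Theorem 2.** *Suppose that $X=\mathbb R_+^{N_1}$, $A\ge0$, and $c>0$. Assume (4), put $\rho=1+2\sqrt{N/s}$, and let a number $\zeta\ge Z$ be given. An expected number $O(N_1^2\ln(2N_1))$ of runs of Algorithm 1, each followed by a check of (2), yields a subspace $V$ of dimension at most $k$ and a solution of cost at most $2\rho\zeta$ that is feasible with a $V$-rule.*

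**Proof.** Substitute out the rows in which $A$ vanishes, as in Section 3.1. Then $A\bar x>0$ whenever $\bar x>0$.

For such an $\bar x$, run Algorithm 1 with $w=A\bar x$ and check (2) with capacities $\rho w$. If it holds, we *accept* $\bar x$. Otherwise we obtain a violating pair $(\omega,z)$. The derivation of (5) and (6) did not use feasibility. On the event of Lemma 2, the inequality
$$|\hat\omega|'Ax\ge|\hat\omega'd(z)|$$
is therefore violated by $\bar x$, whereas every feasible $x$ satisfies it. If $\bar x$ does not violate it, we redraw $G$. After at most $4/3$ draws in expectation, $\bar x$ is either accepted or cut off.

Let $\Delta=\{x\ge0\mid c'x\le2\zeta\}$. Run the central-cut ellipsoid method (Grötschel et al. 1988), starting from the smallest ellipsoid that contains $\Delta$. If a center is not positive or costs more than $2\zeta$, cut along the corresponding facet normal of $\Delta$. Otherwise apply the test above.

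For an optimal $x^*$, the set $x^*+\frac12\Delta$ lies in $\Delta$ and consists of feasible points. It thus stays inside every ellipsoid. Its volume is at least $(2N_1)^{-N_1}$ times that of the first ellipsoid, and each cut multiplies the volume by at most $e^{-1/(2N_1+2)}$. Some center $\bar x\in\Delta$ is therefore accepted within $O(N_1^2\ln(2N_1))$ steps, and we return $\rho\bar x$. □

Each check consists of linear optimizations over $\mathcal W$, two for each of the vectors in Lemma 1. By Theorem 1(a), the LDR value gives $O(\ln(2N))$ trial values of $\zeta$, one of which lies in $[Z,2Z]$.

## 4. Lower Bounds: A Projection Perspective

Our lower bounds are built from instances with a single here-and-now variable:
$$\min_{\tau\ge0}\big\{\tau\;\big|\;\exists\,y(\cdot):\ |By(z)-z|\le\tau\mathbf 1\quad\forall z\in\mathcal W\big\}.\tag{7}$$
Here $\mathcal W=-\mathcal W$ is a compact convex subset of $L=\ker B'$. Let $h(\omega)=\max_{z\in\mathcal W}\omega'z$.

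**Lemma 3.** *In problem (7),*
$$Z=\max\{h(\omega)\mid\omega\in L,\ \|\omega\|_1\le1\}.$$
*If $\tau$ is feasible with a $V$-rule, then there is a linear projection $\Pi$ of $\mathbb R^M$ onto $L$ such that*
$$h(\Pi\omega)\le\tau\|\omega\|_1\qquad\forall\omega\in E(V).\tag{8}$$

**Proof.** The first claim is Lemma 1 with $V=\mathbb R^N$. For the second, let $\bar y(z)=y^0+Yz$ be the affine part of the rule. Applying (2) at $z$ and at $-z$ gives
$$\omega'(z-BYz)\le\tau\|\omega\|_1\qquad\forall z\in\mathcal W,\ \forall\omega\in E(V).$$
Let $P_L$ be the orthogonal projection onto $L$, and put $\Pi=P_L(\mathrm{Id}-Y'B')$. This map takes values in $L$ and fixes every point of $L$. For $z\in L$, we have $(\Pi\omega)'z=\omega'(z-BYz)$, which proves (8). □

The projection $\Pi$ need not be orthogonal, and we have no a priori bound on its norm. The next two subsections show that (8) forces $\tau$ to be large for every $\Pi$.

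### 4.1. Ellipsoidal Uncertainty and Few Constraints

We use three published results.

- **(F1)** There is an absolute constant $\kappa$ such that, for every $N$, some $N$-dimensional subspace $L\subset\mathbb R^{2N}$ satisfies $\sqrt N\|\omega\|\le\kappa\|\omega\|_1$ for all $\omega\in L$ (Kashin 1977).

- **(F2)** There is an absolute constant $\kappa_0>0$ such that, for $1\le k<n$, every subspace of $\mathbb R^n$ of codimension at most $k$ contains some $\omega\ne0$ with
$$\|\omega\|\ge\kappa_0\sqrt{\min\{1,\ln(en/k)/k\}}\,\|\omega\|_1$$
(Garnaev and Gluskin 1984; see also Foucart et al. 2010).

- **(F3)** Let $P$ be an orthogonal projection of rank $N$ on $\mathbb R^{2N}$. There is a set $J$ of $\lfloor N/4\rfloor$ coordinates such that $\|P\omega\|^2\ge\|\omega\|^2/8$ for all $\omega$ supported on $J$. This is the restricted invertibility principle of Bourgain and Tzafriri (1987), in the form of Spielman and Srivastava (2012) with $\epsilon=1/2$.

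**Theorem 3.** *For every $N$, there is an instance of (7) with $N$ adjustable variables, $2N$ rows, and an $N$-dimensional Euclidean ball as its uncertainty set, such that for all $k\in[N]$ and all $V$ with $\dim V\le k$,*
$$\frac{Z(V)}{Z}=\Omega\Big(\sqrt{N\min\{1,\ln(eN/k)/k\}}\Big).$$

**Proof.** Take $L$ from (F1), and let the columns of $B$ be a basis of $L^\perp$. Let $\mathcal W$ be the ball of radius $\sqrt N/\kappa$ in $L$. On $L$ we have $h(\omega)=\sqrt N\|\omega\|/\kappa$, so $0<Z\le1$ by Lemma 3.

If $k>N/8$, the claimed bound is of constant order and follows from $Z(V)\ge Z$. So let $k\le N/8$, let $\tau$ be feasible with a $V$-rule, and take $\Pi$ from Lemma 3.

Let $P$ be the orthogonal projection onto $(\ker\Pi)^\perp$. It has rank $N$. Since $\omega-\Pi\omega\in\ker\Pi$, we have $P\omega=P\Pi\omega$. Thus $\|\Pi\omega\|\ge\|P\omega\|$ for every $\omega$.

Take $J$ from (F3) and put $n=|J|$, so that $n\ge\max\{2k,N/8\}$. For every $\omega\in E(V)$ supported on $J$, inequality (8) gives
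$$\tau\|\omega\|_1\ge\frac{\sqrt N}{\kappa}\|\Pi\omega\|\ge\frac{\sqrt N}{\sqrt8\,\kappa}\|\omega\|.$$
These vectors form a subspace of $\mathbb R^J$ of codimension at most $k$. The result follows from (F2) and the inequality $\ln(en/k)\ge\frac14\ln(eN/k)$. □

### 4.2. Many Constraints

Theorem 3 matches Theorem 1 when $M=O(N)$. For larger $M$, we need a different construction to show that $\ln(eM/k)$ cannot be replaced by $\ln(eN/k)$. We place many almost orthogonal Euclidean balls inside the convex hull of the rows of $B$. A good $V$-rule then produces a matrix whose trace is too large for its rank and its Frobenius norm. This last step is a block version of a familiar rank argument (see Alon 2009).

**Theorem 4.** *Let $t\le q$ be positive integers, and let $n$ be $1$ or the square of a prime. There is an instance of (7) with $nq$ adjustable variables, at most $n^2q\,5^t$ rows, and a polytopic uncertainty set, such that*
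$$\frac{Z(V)}{Z}\ge\frac{\sqrt{nt}}{160}\qquad\text{whenever }\dim V\le q/2.$$

**Proof.** *Step 1: The instance.* Split the coordinates of $\mathbb R^q$ into $\lceil q/t\rceil\le2q/t$ groups of size at most $t$. In the unit sphere of each group, choose a $\frac12$-net of at most $5^t$ points. Let $\mathcal N$ be the union of these nets, so that $|\mathcal N|\le q5^t$. The convex hull of each net contains the ball of radius $\frac12$ in its group. By the Cauchy–Schwarz inequality, $\operatorname{conv}\mathcal N$ contains the ball in $\mathbb R^q$ of radius
$$\gamma=\sqrt{t/(8q)}.$$

Next, choose unit vectors $u_\alpha\in\mathbb R^n$, $\alpha\in[n^2]$, with
$$|u_\alpha'u_\beta|\le3/\sqrt n\qquad(\alpha\ne\beta).\tag{9}$$
For $n=1$, take $u_1=1$. For $n=p^2$, follow DeVore (2007) and take the normalized indicator vectors of the graphs of the $p^4$ polynomials of degree at most three over $\mathbb F_p$. Each graph has $p$ points, and the graphs of two distinct polynomials share at most three.

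The rows of $B$ are the vectors $u_\alpha\otimes\theta$, for $\alpha\in[n^2]$ and $\theta\in\mathcal N$. Let $\mathcal W$ be the orthogonal projection onto $L=\ker B'$ of the cube with side $[-1,1]$ in each row coordinate. The rows are linearly dependent, so $L\ne\{0\}$. On $L$ we have $h(\omega)=\|\omega\|_1$, and hence $Z=1$.

*Step 2: A linear representation by rows.* Let $\tau$ be feasible with a $V$-rule, so that $\tau\ge1$, and take $\Pi$ from Lemma 3. Since $\mathrm{Id}-\Pi$ vanishes on $\ker B'$, we can write $\mathrm{Id}-\Pi=RB'$ for some matrix $R$.

Suppose that $m\perp V$ lies in the convex hull of the rows. Then $m=B'\omega$ for some $\omega\in E(V)$ with $\|\omega\|_1\le1$, and $Rm=\omega-\Pi\omega$. Therefore
$$B'Rm=m,\qquad\|Rm\|_1\le1+\tau\le2\tau.$$

Let $P_\alpha$ be the orthogonal projection of $\mathbb R^q$ onto $\{\xi\mid u_\alpha\otimes\xi\perp V\}$. Its rank is at least $q/2$. For $\|\xi\|\le\gamma$, the vector $u_\alpha\otimes P_\alpha\xi$ is an admissible choice of $m$. By homogeneity, for all $\xi\in\mathbb R^q$,
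$$B'R(u_\alpha\otimes P_\alpha\xi)=u_\alpha\otimes P_\alpha\xi,\qquad\|R(u_\alpha\otimes P_\alpha\xi)\|_1\le\frac{2\tau}{\gamma}\|\xi\|.\tag{10}$$

*Step 3: A block matrix of low rank.* Write the $(\beta,\theta)$ entry of $R(u_\alpha\otimes P_\alpha\xi)$ as $r_{\beta\theta\alpha}'\xi$. Define the $q\times q$ matrices
$$C_{\beta\alpha}=\sum_{\theta\in\mathcal N}\theta\,r_{\beta\theta\alpha}'.$$
The block matrix $C=(C_{\beta\alpha})$ acts on $(\xi_\alpha)_\alpha$ only through the vector $\sum_\alpha u_\alpha\otimes P_\alpha\xi_\alpha\in\mathbb R^{nq}$. Hence $\operatorname{rank}C\le nq$.

Put $\delta=8\tau/\sqrt{nt}$. Taking the expectation of the inequality in (10) over a standard normal $\xi$ gives, for each $\alpha$,
$$\sum_\beta\|C_{\beta\alpha}\|_*\le\sum_{\beta,\theta}\|r_{\beta\theta\alpha}\|\le\sqrt{\frac\pi2}\;\frac{2\tau\sqrt q}{\gamma}\le\delta\sqrt n\,q.\tag{11}$$
The equation in (10) reads $\sum_\beta u_\beta\otimes C_{\beta\alpha}\xi=u_\alpha\otimes P_\alpha\xi$. Applying $u_\alpha'\otimes\mathrm{Id}$ gives $\sum_\beta(u_\alpha'u_\beta)C_{\beta\alpha}=P_\alpha$. By (9) and (11),
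$$\|C_{\alpha\alpha}-P_\alpha\|_*\le3\delta q.\tag{12}$$

*Step 4: Trace against rank.* Let $C_\alpha$ be the $\alpha$th block column of $C$. By (11), $\|C_\alpha\|_*\le\delta\sqrt n\,q$. So at most $q/4$ singular values of $C_\alpha$ exceed $4\delta\sqrt n$. Their right singular vectors lie in the range of $P_\alpha$, because $C_\alpha=C_\alpha P_\alpha$.

Let $Q_\alpha$ be the orthogonal projection onto the orthogonal complement of these vectors within the range of $P_\alpha$. Its rank is at least $q/4$. By (12) and the choice of $Q_\alpha$,
$$\operatorname{tr}(C_{\alpha\alpha}Q_\alpha)\ge\frac q4-3\delta q,\qquad\|C_\alpha Q_\alpha\|_F^2\le4\delta\sqrt n\,\|C_\alpha\|_*\le4\delta^2nq.$$
Let $Q$ be the block diagonal matrix with blocks $Q_\alpha$. Summing over the $n^2$ values of $\alpha$, we obtain
$$n^2q\Big(\frac14-3\delta\Big)\le\operatorname{tr}(CQ)\le\sqrt{\operatorname{rank}(CQ)}\;\|CQ\|_F\le\sqrt{nq}\,\sqrt{4\delta^2n^3q}=2\delta n^2q.$$
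Thus $\delta\ge1/20$, that is, $\tau\ge\sqrt{nt}/160$. □

We can now determine the worst-case ratio for directions.

**Theorem 5.** *For all $M\ge2N$ and $1\le k\le N/2$,*
$$\rho_{\rm dir}(M,N,k)=\Theta\Big(\sqrt{N\min\{1,\ln(eM/k)/k\}}\Big).$$

**Proof.** Put $\Lambda=\ln(eM/k)$.

For the upper bound, let $s_0=k/(300\Lambda)$. If $s_0<1$, Theorem 1(a) suffices. Otherwise take $s=\lfloor s_0\rfloor\ge s_0/2$. The function $s\ln(3eM/s)$ is increasing on $(0,M]$, so
$$32s\ln(3eM/s)\le\frac{32k}{300\Lambda}\big(\Lambda+\ln(900\Lambda)\big)\le\frac{32\cdot9}{300}\,k\le k.$$
Thus (4) holds, and Theorem 1(b) gives the bound.

For the lower bound, Theorem 3 suffices if $\Lambda\le4\ln(eN/k)$. Otherwise put
$$t=\min\{\lfloor\Lambda/4\rfloor,N\},\qquad q=\max\{2k,t\}\le N.$$
Let $n$ be the largest number not exceeding $N/q$ that is $1$ or the square of a prime. By Bertrand's postulate, $n\ge N/(4q)$.

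The instance of Theorem 4 has at most $N$ adjustable variables. We have $2\ln(N/k)+1\le\Lambda/2$ and $t\ln5\le\Lambda/2$, so its number of rows is at most
$$n^2q5^t\le k(N/k)^25^t\le ke^{\Lambda-1}=M.$$
Finally, $k\le q/2$ and $t\ge\min\{\Lambda/8,N\}$. Theorem 4 therefore applies with
$$nt\ge\frac N4\min\Big\{1,\frac t{2k}\Big\}\ge\frac N{64}\min\Big\{1,\frac\Lambda k\Big\}.\qquad\square$$

### 4.3. Elimination of the Original Variables

Without a change of variables, the worst-case ratio is determined by the number of variables that remain.

**Theorem 6.** *For all $M\ge2N$ and $0\le k<N$,*
$$\rho_{\rm var}(M,N,k)=\Theta\big(\sqrt{N-k}\big).$$

**Proof.** Put $r=N-k$. By Lemma 1, eliminating $k$ variables (or all of them, if there are fewer) yields an equivalent problem of the form (1) with at most $r$ adjustable variables. Theorem 1(a) gives the upper bound $1+\sqrt r$.

For the lower bound, take the instance of Theorem 3 with $r$ variables. Denote its matrix by $B_0$, its optimal value by $Z_0$, and its LDR value by $Z_0^{\rm L}$. Then $Z_0^{\rm L}/Z_0=\Omega(\sqrt r)$, which settles the case $k=0$.

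For $k\ge1$, let $H\in\mathbb R^{k\times N}$ have entries $H_{ij}=j^{\,i-1}$. Every $k\times k$ submatrix $H_S$ is invertible. Let $F\in\mathbb R^{r\times N}$ map $\ker H$ onto $\mathbb R^r$. For a large $\lambda>0$, minimize $\tau$ subject to
$$|B_0Fy(z)-z|\le\tau\mathbf 1,\qquad|\lambda Hy(z)|\le\tau\mathbf 1\qquad\forall z\in\mathcal W.$$
This instance has $2r+k\le2N$ rows. Its optimal value is $Z_0$, because $y(z)$ can be chosen in $\ker H$.

Let $|S|=k$, and let $y$ be an $\mathbb R^S$-rule that is feasible with $\tau$. Define $\tilde y$ by subtracting $H_S^{-1}Hy$ from the components of $y$ in $S$. Then $H\tilde y=0$, so the components of $\tilde y$ in $S$ are linear combinations of those outside $S$. Hence $\tilde y$ is affine.

Since $\|Hy\|_\infty\le\tau/\lambda$, we can fix $\lambda$ so large that $\|B_0F(y-\tilde y)\|_\infty\le\tau$ for each of the finitely many sets $S$. Then $F\tilde y$ is an LDR for the $r$-variable instance and is feasible with $2\tau$. Therefore $Z(\mathbb R^S)\ge Z_0^{\rm L}/2$. Smaller sets $S$ can do no better. □

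For $M=2N$ and $k=\lfloor N/2\rfloor\ge1$, Theorems 5 and 6 give $\rho_{\rm dir}=\Theta(1)$ and $\rho_{\rm var}=\Theta(\sqrt N)$.

The lower bounds also cover some nonlinear rules. In every instance of this section, if $y$ is feasible with $\tau$, then so is its odd part $\frac12(y(z)-y(-z))$. Adding an even function of $z$ to a $V$-rule therefore gains nothing. In particular, Theorems 3–6 remain true if LDRs are replaced by quadratic decision rules, or by rules that are affine in the positive and negative parts of $z$.

## 5. Extension to One-Sided Constraints

We now consider the general constraints of Zhen et al. (2018),
$$A(z)x+By(z)\ge d(z)\qquad\forall z\in\mathcal W,\tag{13}$$
where $A$ and $d$ are affine and $B\in\mathbb R^{M\times N}$. There are no capacities to scale, so we measure the loss by shrinking the uncertainty set.

**Theorem 7.** *Let $\mathcal W=-\mathcal W$ be compact and convex, and let $x$ be feasible in (13). Suppose that the nominal recourse set $\{y\mid A(0)x+By\ge d(0)\}$ is bounded and contains a point at which all inequalities are strict. Assume (4) and $k\le N$. Then, for some $V$ with $\dim V\le k$, the point $x$ is feasible with a $V$-rule on $\mathcal W/\rho$, where*
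$$\rho=1+4N/\sqrt s.$$

**Proof.** Substitute $y=y^0+Tu$ so that the ellipsoid of maximum volume in the nominal recourse set becomes the unit ball. Divide each row by its nominal slack at $y^0$. The constraints become $1+a_i'u\ge f_i(z)$, with $f$ linear. John's theorem gives weights $\mu$ that satisfy (3) and $\sum_i\mu_ia_i=0$. Feasibility of $x$ and symmetry of $\mathcal W$ imply that
$$|\omega'f(z)|\le\mathbf 1'\omega\qquad\text{for all }z\in\mathcal W\text{ and all }\omega\ge0\text{ with }\sum_i\omega_ia_i=0.\tag{14}$$

Choose $G$ satisfying the conclusion of Lemma 2, and put $\bar u(z)=\sum_i\mu_ia_if_i(z)$. Let $\omega\ge0$ be such that $m=\sum_i\omega_ia_i$ satisfies $Gm=0$. Define $\hat\omega_i=\omega_i-\mu_ia_i'm$.

Both $\hat\omega+\|m\|\mu$ and $\|m\|\mu$ are admissible in (14). Their components sum to $\mathbf 1'\omega+N\|m\|$ and $N\|m\|$, respectively. Hence, for $z\in\mathcal W$,
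$$\sum_i\omega_i\big(f_i(z)-a_i'\bar u(z)\big)=\hat\omega'f(z)\le\mathbf 1'\omega+2N\|m\|\le\rho\,\mathbf 1'\omega.$$
The left side is linear in $z$, so it is at most $\mathbf 1'\omega$ on $\mathcal W/\rho$. By Farkas' lemma, for each $z\in\mathcal W/\rho$ there is a vector $v(z)$ in the column space of $G'$ such that $\bar u(z)+v(z)$ is feasible. We take $V$ to be the column space of $TG'$. □

The bound of Theorem 1 itself does not carry over to one-sided constraints.

**Example 2 (Sum of Absolute Values).** Minimize $\tau$ subject to
$$y(z)\ge z,\qquad y(z)\ge-z,\qquad\mathbf 1'y(z)\le\tau$$
on the unit $\ell_1$ ball of $\mathbb R^N$. The optimal value is $1$.

Given a feasible $V$-rule with $\dim V\le k$, form the matrix whose $j$th column is $\frac12(y(e_j)+y(-e_j))$. This matrix is nonnegative, its trace is at least $N$, and its rank is at most $k+1$. Its column sums, and hence the moduli of its eigenvalues, are at most $\tau$. Thus $\tau\ge N/(k+1)$.

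By homogeneity, keeping $\tau=1$ requires shrinking the uncertainty set by at least this factor. For $k$ near $\sqrt N$, the factor has order $\sqrt N$, whereas the two-sided ratio with $O(N)$ rows has order $N^{1/4}\sqrt{\ln N}$. □

## 6. Conclusions

For two-stage problems with $M\ge2N$ two-sided capacity constraints, we have determined the worst-case accuracy of partial FME followed by LDRs, up to absolute constants. Eliminating $k$ original variables gives $\Theta(\sqrt{N-k})$. Eliminating $k\le N/2$ directions gives $\Theta\big(\sqrt{N\min\{1,\ln(eM/k)/k\}}\big)$, and random directions attain this order. These results are asymptotic. We have not optimized the constants or tested the method numerically.

Several questions remain open. For one-sided constraints, there is a gap between Theorem 7 and Example 2. Our lower bounds concern the primal formulation, and they do not cover general liftings of the uncertainty set. It would be useful to have corresponding bounds for elimination in the dual formulation, which performs well in the experiments of Zhen et al. (2018). Finally, structured recourse matrices, such as those of networks, may admit better ratios and deterministic choices of directions.

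## References

Alon N (2009) Perturbed identity matrices have high rank: Proof and applications. *Combin. Probab. Comput.* 18:3–15.

Ball K (1992) Ellipsoids of maximal volume in convex bodies. *Geom. Dedicata* 41:241–250.

Barvinok A (2014) Thrifty approximations of convex bodies by polytopes. *Internat. Math. Res. Notices* 2014(16):4341–4356.

Ben-Tal A, El Housni O, Goyal V (2020) A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Programming* 182:57–102.

Ben-Tal A, Goryashko A, Guslitzer E, Nemirovski A (2004) Adjustable robust solutions of uncertain linear programs. *Math. Programming* 99(2):351–376.

Bertsimas D, Goyal V (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* 134(2):491–531.

Bertsimas D, ten Eikelder S, den Hertog D, Trichakis N (2020) Pareto adaptive robust optimality via a Fourier–Motzkin elimination lens. arXiv:2012.04419.

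Bourgain J, Tzafriri L (1987) Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57:137–224.

Carl B, Pajor A (1988) Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* 94:479–504.

DeVore RA (2007) Deterministic constructions of compressed sensing matrices. *J. Complexity* 23:918–925.

Foucart S, Pajor A, Rauhut H, Ullrich T (2010) The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26:629–640.

Garnaev AY, Gluskin ED (1984) On widths of the Euclidean ball. *Soviet Math. Dokl.* 30:200–204.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin).

John F (1948) Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant on His 60th Birthday* (Interscience, New York), 187–204.

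Kadec MI, Snobar MG (1971) Some functionals over a compact Minkowski space. *Math. Notes* 10:694–696.

Kashin BS (1977) Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41:334–351.

Khanna S (2026) Accelerating Fourier–Motzkin elimination: Redundancy removal and the choice of variable elimination order. arXiv:2609.07960.

Lecué G, Mendelson S (2017) Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.* 19:881–904.

Oliveira RI (2016) The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166:1175–1194.

Rockafellar RT (1969) The elementary vectors of a subspace of $R^N$. Bose RC, Dowling TA, eds. *Combinatorial Mathematics and Its Applications* (University of North Carolina Press, Chapel Hill), 104–127.

Spielman DA, Srivastava N (2012) An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190:83–91.

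Zhen J, den Hertog D (2018) Computing the maximum volume inscribed ellipsoid of a polytopic projection. *INFORMS J. Comput.* 30(1):31–42.

Zhen J, den Hertog D, Sim M (2018) Adjustable robust optimization via Fourier–Motzkin elimination. *Oper. Res.* 66(4):1086–1100.
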